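\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\Kc}{\mathcal{K}_c(\mathbb{R}^p)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ca}{cap}
\DeclareMathOperator{\diam}{diam}

\title{Robust estimation of the center of a compact convex random set.\\ The Tukey median and the volume of caps.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the Tukey median of $n$ compact convex sets estimates their center of symmetry $K\subset\R^p$. In each direction, the support function is assumed to have a symmetric density, bounded above, and bounded below near its center, at a scale $\sigma$. Nothing is assumed about the dependence between directions. The accuracy is governed by $V=p+\log\nu$, where $\nu$ is the normalized mean volume of the caps of width $2\sigma$ of the parallel body $K+\sigma B$. Suppose that $V/n$ and the fraction $\varepsilon$ of outliers are small, and that either $n\ge p\log^2p$ or the tails are light. Then, with high probability, the Hausdorff error is at most an absolute constant times $\sigma(\sqrt{V/n}+\varepsilon)$. For every $K$, we prove the same lower bound for all estimators, over the centers within distance $\sigma$ of $K$, with $V$ replaced by $\max\{p,V-\log\log(e+\diam K/\sigma)\}$. The two bounds match, in particular, for every $K$ of diameter at most $\sigma\exp(e^p)$.
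\end{abstract}

\section{Introduction}

The daily range of a physiological variable, the outline of a convex particle and the convex hull of a group of measurements are observations that come as compact convex sets. Such data are modelled by random sets \cite{Mol}. They are usually summarized by their Minkowski average, which a single aberrant set can move arbitrarily far.

For points, a classical remedy is the halfspace depth of Tukey \cite{Tuk},
$$HD(x;P)=\inf\{P(H): H\text{ is a closed halfspace containing }x\}.$$
Its maximizer is the Tukey median, whose breakdown point was studied by Donoho and Gasko \cite{DG}. Chen, Gao and Ren \cite{CGR} considered $n$ observations from $N(\mu,\sigma^2I_p)$, of which a small fraction $\varepsilon$ is contaminated. They proved that the Tukey median estimates $\mu$ with an error of order
\begin{equation}\label{points}
\sigma\big(\sqrt{p/n}+\varepsilon\big),
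\end{equation}
and that no estimator does better. See \cite{MS,ZJS} for later developments. The term $\sqrt{p/n}$ comes from the Vapnik--Chervonenkis (VC) dimension of halfspaces.

Cascos, Li and Molchanov \cite{CLM} and Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT} extended the depth to compact convex sets through their support functions. The second paper introduces a notion of symmetry for random sets and shows that the center of symmetry is deepest. It also asks that the sample depth be uniformly consistent. Together, these two properties suggest estimating the center by the deepest set of a sample. More recently, the same authors proved consistency of the depth and of its maximizer for fuzzy data with continuous support functions, when the maximizer is unique \cite{GNT2}. They give no rates, and they point out that the relevant halfspaces do not form a VC class.

The aim of this paper is to find what replaces \eqref{points} for convex sets. The answer depends on the shape of the center $K$ and on the scale $\sigma$ of the fluctuations, through the number
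$$V=p+\log\frac{\text{mean volume of the caps of width $2\sigma$ of }K+\sigma B}{\text{volume of }\sigma B},$$
where $B$ is the unit ball. We work with symmetric random sets whose support function has, in each direction, a density that is bounded above, and bounded below near its center (Definition \ref{model}). We prove the following, with absolute constants.
\begin{itemize}
\item If $V/n$ and $\varepsilon$ are small, every Tukey median is, with high probability, within Hausdorff distance of order
$$\sigma\big(\sqrt{V/n}+\varepsilon\big)$$
of $K$ (Theorem \ref{upper}). No moments are needed if $n\ge p\log^2p$. With light tails, that restriction on $n$ is not needed. The median uses no knowledge of $K$, $\sigma$ or $\varepsilon$.
\item For every $K$, no estimator can improve on this order over the centers within distance $\sigma$ of $K$, except that $V$ is replaced by
$V_*=\max\{p,V-\log\log(e+\diam K/\sigma)\}$ (Theorem \ref{lower}).
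\end{itemize}
The numbers $V$ and $V_*$ have the same order whenever $\diam K\le\sigma\exp(e^p)$. They also do for all balls if $p\ge2$, and for all cubes if $p\ge3$. For a point, $V=p$ and we recover \eqref{points}. For a cube of large diameter $d$, $V$ has order $p\log\log(d/\sigma)$, and for a ball it has order $p\log(d/\sigma)$. Thus \eqref{points} fails for convex sets, already in the plane. To our knowledge, these are the first finite-sample bounds for this median.

The main step is a uniform bound for the sample depth in which $V$ plays the part of a VC dimension (Theorem \ref{dkw}). Support functions are convex, so their errors of linearization are nonnegative. By symmetry, the means of these errors are controlled by $K$ alone. The center therefore limits how irregular the random set can be.

Several ideas come from elsewhere. The passage from a uniform bound to the median, and the two-point argument for the term $\varepsilon$, follow \cite{CGR}. Nonnegativity of linearization errors is used in stochastic convex optimization by Carmon, Livni and Yehudayoff \cite{CLY}. Independent bumps on a ball give lower bounds in that field \cite{Fel}, and in the estimation of one fixed body from noisy support measurements \cite{Gun}. For the latter problem, Cai, Guntuboyina and Wei \cite{CGW} obtained shape-dependent rates in the plane. Our covering arguments are in the tradition of cap coverings \cite{BL}. Volume products are used for such coverings in \cite{NNR,AFM}, and \cite{AFM} also groups caps by their volume.

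Section \ref{prel} fixes the notation and lists the known results that we use. Section \ref{defs} defines the median, the model and the number $V$, and computes examples. Section \ref{acc} contains the upper and lower bounds. Section \ref{disc} discusses their scope.

\section{Preliminaries on compact convex random sets}\label{prel}

We write $\Kc$ for the family of non-empty compact convex subsets of $\R^p$. For $K\in\Kc$ and $u\in\R^p$, the support function and the width are
$$s_K(u)=\max_{x\in K}\ip xu,\qquad w_K(u)=s_K(u)+s_K(-u).$$
The Hausdorff distance is $\dH(K,L)=\sup_{u\in\Sp}|s_K(u)-s_L(u)|$. A compact convex random set $\Gamma$ is a Borel random element of $(\Kc,\dH)$. If it is integrably bounded, its Aumann mean is the set with support function $\E s_\Gamma$.

Following \cite{GNT}, the halfspaces of $\Kc$ are
$$S^-_{u,t}=\{L:s_L(u)\le t\},\qquad S^+_{u,t}=\{L:s_L(u)\ge t\},\qquad u\in\Sp,\ t\in\R.$$
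The Tukey depth of $L$ with respect to a distribution $P$ on $\Kc$ is
$$D_{CT}(L;P)=\inf_{u\in\Sp}\min\{P(S^-_{u,s_L(u)}),\,P(S^+_{u,s_L(u)})\}.$$
The sample depth is $D_{CT}(\cdot\,;P_n)$, where $P_n$ is the empirical distribution. The random set $\Gamma$ is \emph{compact-symmetric} with respect to $K$ if $s_\Gamma(u)-s_K(u)$ has a symmetric distribution for each $u$.

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. Volume is denoted by $|\cdot|$, cardinality by $\#$ and the polar of $A$ by $A^\circ$. The uniform probability on $\Sp$ is $\omega$, and $\hat u=u/\|u\|$. Recall that $(4/p)^p\le|B|^2\le(2\pi e/p)^p$. We use four known facts.

\begin{itemize}
\item[(F1)] If $A$ is a convex body with centroid $z$, then
$$|A|\,|(A-z)^\circ|\le|B|^2,\qquad |A|\,|(A-A)^\circ|\ge c^p|B|^2.$$
The first inequality is that of Blaschke--Santal\'o. The second combines those of Bourgain--Milman \cite{BM} and Rogers--Shephard; see \cite{Sch}.
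\item[(F2)] For any probability $\mu$ on $\R^p$ and $0<\eta\le1/2$, the closed halfspaces have an $\eta$-net of size at most $\eta^{-Cp}$ for the distance $\mu(H\triangle H')$ \cite{Hau}. By Sauer's lemma, they have at most $(eN/(p+1))^{p+1}$ traces on $N\ge p+1$ points.
\item[(F3)] For $N$ functions with $|f|\le1$ and $Pf^2\le\eta$, Bernstein's inequality \cite{BLM} gives
$$\E\max_f|P_nf-Pf|\le C\big(\sqrt{\eta\log(2N)/n}+\log(2N)/n\big).$$
\item[(F4)] Consider a countable class of events $E$ with $P(E)\le\eta$, having at most $N$ traces on any $2n$ points. The relative VC inequality \cite[Theorem 5.1]{BBL} gives
$$\E\sup_EP_n(E)\le C(\eta+\log(2N)/n).$$
\end{itemize}

\section{Medians and caps in $\Kc$}\label{defs}

A \emph{Tukey median} of a sample is any maximizer of $D_{CT}(\cdot\,;P_n)$ over $\Kc$. One exists, because the sample depth takes finitely many values. Our upper bounds hold for all medians simultaneously.

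\begin{definition}\label{model}
For $K\in\Kc$ and $\sigma>0$, the class $\mathcal P(K,\sigma)$ consists of the distributions of the random sets $\Gamma$ with the following property. For each $u\in\Sp$, the variable
$$Z(u)=(s_\Gamma(u)-s_K(u))/\sigma$$
has a symmetric density which is at most $1$ on $\R$ and at least $1/8$ on $[-1,1]$. We say that the tails are \emph{light} if $\E e^{|Z(u)|}\le4$ for every $u\in\Sp$.
\end{definition}

Only one-dimensional distributions are restricted. The class contains $K+\sigma X$ with $X$ standard Gaussian or spherical Cauchy. Section \ref{seclower} gives members whose shape depends on many independent random parameters.

\begin{definition}
The \emph{mean cap volume} of $K$ at scale $\sigma$ is
$$\nu(K,\sigma)=\frac1{|\sigma B|}\int_{\Sp}\big|\{x\in K+\sigma B:\ip xu\ge s_K(u)-\sigma\}\big|\,d\omega(u).$$
We put
$$V=p+\log\nu(K,\sigma),\qquad \ell=\log(e+\diam K/\sigma),\qquad V_*=\max\{p,V-\log\ell\}.$$
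\end{definition}

These numbers depend only on $K/\sigma$, and the depth is invariant under dilations. \emph{All proofs therefore take $\sigma=1$.} For $u\ne0$, $x\in K+B$ and $r>0$, write
$$g_u(x)=s_{K+B}(u)-\ip xu\ge0,\qquad \Ca_r(u)=\{x\in K+B:g_u(x)\le r\}.$$
Then $\nu=|B|^{-1}\int|\Ca_2(u)|\,d\omega(u)$ and $\Ca_r(u)=\Ca_{r/\|u\|}(\hat u)$. If $g_u(x_u)=0$, convexity gives
\begin{equation}\label{dil}
\Ca_{\lambda r}(u)\subseteq x_u+\lambda(\Ca_r(u)-x_u),\qquad\lambda\ge1.
\end{equation}
For a unit vector $u$, the set $\Ca_2(u)$ contains the unit ball centered at a support point of $K$. In particular, $\nu\ge1$.

\begin{proposition}\label{examples}
\begin{itemize}
\item[(a)] $p\le V_*\le V\le2p\ell$, and $V=p$ if $K$ is a point.
\item[(b)] If $\dH(K,K')\le\sigma$, then $V(K',\sigma)\le2V(K,\sigma)$.
\item[(c)] If $\diam K\le\sigma\exp(e^p)$, then $V\le3V_*$.
\item[(d)] If $K$ is a ball and $p\ge2$, then $V\asymp V_*\asymp p\ell$.
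\item[(e)] If $K$ is a cube and $p\ge3$, then $V\asymp V_*\asymp p(1+\log\ell)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $d=\diam K$. Part (a) follows from $1\le\nu\le|K+B|/|B|\le(1+d)^p$. In (c), $\log\ell\le2p$, so $V\le V_*+2p\le3V_*$.

For (b), take $x$ in the cap of $K'+B$ in a unit direction $u$. Then $x\in K+2B$ and $\ip xu\ge s_K(u)-2$. If $y$ is a support point of $K$ in the direction $u$, then $(x+y)/2\in\Ca_2(u)$. Hence $\nu(K',1)\le2^p\nu(K,1)$.

For (d), let $R$ be the radius. Each cap lies in a cylinder of height $2$ and radius $2\sqrt{R+1}$, and contains a cone of height $2$ and radius $2\sqrt R$. Together with $\nu\ge1$, this gives $|\log\nu-\frac{p-1}2\log(1+R)|\le Cp$, and (d) follows.

For (e), let $K=[-R,R]^p$, so that $d=2R\sqrt p$. Put $R'=R+p^{-1/2}$ and
$$f_R(u)=\prod_{i=1}^p\min\{2R,1/(p|u_i|)\}.$$
We claim that, for unit vectors $u$,
$$f_R(u)\le|\Ca_2(u)|\le C^pf_{R'}(u).$$
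The first inequality holds because the cap contains a box with these side lengths at a vertex of $K$. For the second, cover $B$ by $C^p$ translates of $[-p^{-1/2},p^{-1/2}]^p$. Then the cap is covered by $C^p$ translates of
$\{x\in[-R',R']^p:R'\|u\|_1-\ip xu\le4\}$.
Integrating $\exp\{p(4-R'\|u\|_1+\ip xu)\}$ over $[-R',R']^p$ bounds the volume of this set by $e^{4p}f_{R'}(u)$.

Since $f_{R'}$ is nonincreasing along rays,
$$|B|^2\nu\le C^p\int_Bf_{R'}\le C^p\int_{\R^p}e^{-p\|u\|^2}f_{R'}(u)\,du
=\Big(\frac Cp\int_\R e^{-t^2}\min\{d+2,1/|t|\}\,dt\Big)^p.$$
Thus $\nu\le(C\ell)^p$.

Conversely, we may suppose that $d\ge2$. Let $k=\lceil p/4\rceil$, and let $W$ be the part of $[-p^{-1/2},p^{-1/2}]^p$ where the first $k$ coordinates have modulus at least $\frac12p^{-1/2}$. On $W$ we have $1/4\le\|u\|\le1$, so
$$|B|^2\nu\ge\int_Wf_R(\hat u)\,du\ge4^{-p}\int_Wf_R(u)\,du\ge(4p)^{-p}\ell^{p-k}.$$
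As $p-k-1\ge p/4$ for $p\ge3$, we obtain $V-\log\ell\ge\frac p4\log\ell-Cp$.
\end{proof}

\section{Accuracy of the Tukey depth and of its median}\label{acc}

\subsection{Uniform error of the sample depth}

The first result does not need symmetry. It uses a set $K$ with
\begin{equation}\label{width}
\E w_\Gamma(u)=w_K(u)\quad\text{for all }u.
\end{equation}
The Aumann mean has this property when it exists. By Lemma \ref{simons} below, so does a center of compact symmetry. For $n$ independent copies of $\Gamma$, with distribution $P$, put
$$\Delta_n=\sup_{u\in\Sp,\,t\in\R}|P_n(S^-_{u,t})-P(S^-_{u,t})|.$$

\begin{theorem}\label{dkw}
Suppose that \eqref{width} holds and that $s_\Gamma(u)$ has a density bounded by $1/\sigma$ for each $u\in\Sp$. Let $V=V(K,\sigma)$ and $\tau>0$. With probability at least $1-e^{-\tau}$,
$$\sup_{L\in\Kc}|D_{CT}(L;P_n)-D_{CT}(L;P)|\le\Delta_n\le Cr_n,\qquad
r_n=\sqrt{\frac{V+\tau}n}+\frac{p\log p}n.$$
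If $\E\exp(|s_\Gamma(u)-s_K(u)|/\sigma)\le4$ for every $u\in\Sp$, the term $p\log p/n$ can be removed from $r_n$.
\end{theorem}

We need three lemmas. The first is an instance of an observation of Simons \cite{Sim}. It is the reason why no moment assumption is needed under symmetry.

\begin{lemma}\label{simons}
If $\Gamma$ is compact-symmetric with respect to $K$, then \eqref{width} holds.
\end{lemma}

\begin{proof}
The variables $X=s_\Gamma(u)-s_K(u)$ and $Y=s_K(-u)-s_\Gamma(-u)$ are symmetric, and $X-Y=w_\Gamma(u)-w_K(u)\ge-w_K(u)$. Let $T_k$ be the projection of $\R$ onto $[-k,k]$. The variable $T_kX-T_kY$ has mean zero. Its positive and negative parts increase with $k$ to those of $X-Y$. By monotone convergence, $\E(X-Y)_+=\E(X-Y)_-<\infty$.
\end{proof}

The caps define a norm at each direction: let $\|z\|_u$ be the width of $\Ca_2(u)$ at $z$. Its unit ball is
$$U_u=(\Ca_2(u)-\Ca_2(u))^\circ.$$
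For $u\in\Sp$ we have $\|z\|_u\ge2\|z\|$. Write $\partial^2_zf(u)=f(u+z)+f(u-z)-2f(u)$.

\begin{lemma}\label{stable}
Let $u\in\Sp$, $\|z\|_u\le1$ and $v=u+z$. Then
$$\partial_z^2s_K(u)\le2\|z\|_u,\qquad \tfrac12\|\cdot\|_u\le\|\cdot\|_v\le2\|\cdot\|_u,\qquad |\Ca_2(u)|\le2^p|\Ca_2(v)|.$$
\end{lemma}

\begin{proof}
Choose $x_u\in K+B$ with $g_u(x_u)=0$. By \eqref{dil}, every $x\in K+B$ satisfies
\begin{equation}\label{gap}
|\ip{x-x_u}z|\le\max\{1,g_u(x)/2\}\,\|z\|_u.
\end{equation}
Hence $\ip{x-x_u}v=-g_u(x)+\ip{x-x_u}z\le\|z\|_u$. Maximizing over $x$ gives $g_v(x_u)\le\|z\|_u$. The same applies to $-z$, so
$$\partial_z^2s_K(u)\le\partial_z^2s_{K+B}(u)=g_{u+z}(x_u)+g_{u-z}(x_u)\le2\|z\|_u.$$
Moreover, $g_v(x)=g_v(x_u)+g_u(x)-\ip{x-x_u}z$. By \eqref{gap}, $g_u(x)\le2$ implies $g_v(x)\le4$, while $g_u(x)>4$ implies $g_v(x)>2$. Thus $\Ca_2(u)\subseteq\Ca_4(v)$ and $\Ca_2(v)\subseteq\Ca_4(u)$. The remaining claims follow from \eqref{dil}.
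\end{proof}

Condition \eqref{width} involves opposite directions together, so we use the norm
$$N_v(z)=\max\{\|z\|_v,\|z\|_{-v}\}.$$

\begin{lemma}\label{nets}
For $0<\delta\le1$ there is $\mathcal N_\delta\subseteq\Sp$ with
$$\log\#\mathcal N_\delta\le C(V+p\log(1/\delta))$$
such that each $u\in\Sp$ satisfies $N_v(u-v)\le\delta$ for some $v\in\mathcal N_\delta$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_M\in\Sp$ be such that the sets $W_j=u_j+\frac18U_{u_j}$ are disjoint. By (F1) and Lemma \ref{stable},
$$\frac1{|W_j|}\le\frac{C^p|\Ca_2(u_j)|}{|B|^2}\le\frac{(2C)^p|\Ca_2(v)|}{|B|^2}\qquad\text{for }v\in W_j.$$
All the $W_j$ lie in the shell $1/2\le\|v\|\le2$, where $|\Ca_2(v)|\le2^p|\Ca_2(\hat v)|$. Integrating over $W_j$ and summing over $j$ gives $M\le C^p\nu$.

Take such a family with $M$ maximal. For any $u\in\Sp$, the set $u+\frac18U_u$ meets some $W_j$. Applying Lemma \ref{stable} twice at a common point gives $\|\cdot\|_{u_j}\le4\|\cdot\|_u$. Hence $\|u-u_j\|_{u_j}\le4/8+1/8<1$.

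The sphere is therefore covered by the $M^2$ sets
$$A_{jk}=\{u\in\Sp:\|u-u_j\|_{u_j}\le1,\ \|-u-u_k\|_{u_k}\le1\}.$$
For the norm $\max\{\|\cdot\|_{u_j},\|\cdot\|_{u_k}\}$, the set $A_{jk}$ has diameter at most $2$. It thus contains a $\delta/2$-net with at most $(9/\delta)^p$ points. For $v\in A_{jk}$, the norm $N_v$ is at most twice this norm. The union of these nets is $\mathcal N_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dkw}]
The halfspace $S^+_{u,t}$ is the complement of the increasing union of the $S^-_{u,t'}$ with $t'<t$. This gives the first inequality. Since $P(S^-_{u,t})$ is continuous in $(u,t)$, we may restrict $(u,t)$ to a countable dense set, and we do so throughout. Changing one observation changes $\Delta_n$ by at most $1/n$. By the bounded differences inequality, it suffices to bound $\E\Delta_n$. Put $\gamma=V/n$. We may assume that $\gamma\le1/4$.

\medskip
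\emph{Step 1. Linearization.} For $v\in\Sp$ and $L\in\Kc$, let $x_v(L)$ be the lexicographically smallest maximizer of $\ip\cdot v$ on $L$. Define a function of $L$ by
$$R_v(u)=s_L(u)-\ip{x_v(L)}u.$$
It is nonnegative, convex in $u$ and zero at $u=v$. Consequently,
\begin{equation}\label{second}
R_v(v+z)\le R_v(v+z)+R_v(v-z)=\partial_z^2s_L(v)\le\partial^2_zw_L(v).
\end{equation}
By \eqref{width} and Lemma \ref{stable}, applied at $v$ and at $-v$,
\begin{equation}\label{mean}
P\,R_v(v+z)\le\partial_z^2w_K(v)\le4N_v(z)\qquad\text{if }N_v(z)\le1.
\end{equation}
Let $G^v_{u,t}=\{L:\ip{x_v(L)}u\le t\}$. It contains $S^-_{u,t}$. On the difference, either $t<s_L(u)\le t+\lambda$ or $R_v(u)>\lambda$. The bound on the density and Markov's inequality give
\begin{equation}\label{approx}
P(G^v_{u,t}\setminus S^-_{u,t})\le5\lambda\qquad\text{if }N_v(u-v)\le\lambda^2\le1.
\end{equation}

\medskip
\emph{Step 2. Chaining.} For fixed $v$, the events $G^v_{u,t}$ are preimages of halfspaces of $\R^p$ under $x_v$. Combine (F2), \eqref{approx} and Lemma \ref{nets} with $\delta=(\eta/20)^2$. For $\eta\le1/2$, this covers the family of the $S^-_{u,t}$ by at most $\exp\{CV\log(1/\eta)\}$ balls of radius $\eta/2$ for the distance $P(S\triangle S')$. The family thus contains an $\eta$-net of at most that size.

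Let $\mathcal S_k$ be such a net for $\eta_k=2^{-2^k}$, so that $\log\#\mathcal S_k\le C2^kV$. Let $J$ be the first index with $\eta_J\le\gamma$. Then $2^J\le2\log_2(1/\gamma)$. Link each member of $\mathcal S_k$ to a member of $\mathcal S_{k-1}$ at distance at most $\eta_{k-1}$. By (F3),
\begin{equation}\label{chain}
\E\max_{S'\in\mathcal S_J}|P_n(S')-P(S')|\le C\sqrt\gamma+C\sum_{k=1}^J\Big(\sqrt{\eta_{k-1}2^k\gamma}+2^k\gamma\Big)\le C\sqrt\gamma.
\end{equation}

\medskip
\emph{Step 3. From the net to all halfspaces.} Fix $\delta\le\gamma^2$. Given $S=S^-_{u,t}$, choose $S'\in\mathcal S_J$ with $P(S\triangle S')\le\gamma$, and $v\in\mathcal N_\delta$ with $N_v(u-v)\le\delta$. Put
$$E=(G^v_{u,t}\triangle S')\cup(G^v_{u,t}\setminus G^v_{u,t-\gamma}).$$
If $L\in G^v_{u,t}\setminus S$ and $R_v(u)\le\gamma$, then $L\notin G^v_{u,t-\gamma}$. Hence
$$S\triangle S'\subseteq E\cup\{R_v(u)>\gamma\}.$$
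By \eqref{approx}, the first part of $E$ has probability at most $6\gamma$. The second has probability at most $P(S^-_{u,t})+5\gamma-P(S^-_{u,t-\gamma})\le6\gamma$.

By (F2), the events $E$ have at most
$$\#\mathcal N_\delta\cdot\#\mathcal S_J\cdot(2en/(p+1))^{2(p+1)}$$
traces on $2n$ points. Since $p\log(en/p)\le V\log(en/V)$, the logarithm of this number is at most $C(V\log(1/\gamma)+p\log(1/\delta))$. Now (F4) and \eqref{chain} yield
\begin{equation}\label{almost}
\E\Delta_n\le C\sqrt\gamma+\frac{Cp\log(1/\delta)}n+\mathcal E,\qquad
\mathcal E=\E\sup_{u,v}P_n(R_v(u)>\gamma).
\end{equation}
The supremum is over $v\in\mathcal N_\delta$ and $N_v(u-v)\le\delta$.

\medskip
\emph{Step 4. The remainder, without moments.} Take $\delta=\gamma^2/p^2$. By Auerbach's lemma, there are vectors $e_1,\dots,e_p$ with $N_v(e_i)=1$ such that the unit ball of $N_v$ lies in $p\,\mathrm{conv}\{\pm e_i\}$. By convexity, $N_v(u-v)\le\delta$ implies
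$$R_v(u)\le\bar R_v:=\sum_{i=1}^p\big(R_v(v+p\delta e_i)+R_v(v-p\delta e_i)\big).$$
By \eqref{mean}, $P\bar R_v\le8p^2\delta=8\gamma^2$, so $P(\bar R_v>\gamma)\le8\gamma$. Applying (F4) to these $\#\mathcal N_\delta$ events gives $\mathcal E\le C(\gamma+p\log(1/\delta)/n)$. Finally,
$$p\log(1/\delta)/n\le2\gamma\log(1/\gamma)+2p\log p/n,$$
so \eqref{almost} gives $\E\Delta_n\le C(\sqrt\gamma+p\log p/n)$.

\medskip
\emph{Step 5. The remainder, with light tails.} Take $\delta=\gamma^2$ instead, and let $Z=s_L-s_K$. If $N_v(z)\le1$, then $\|z\|\le1/2$. Writing $v_\pm=(v\pm z)/\|v\pm z\|$, we obtain from \eqref{second} and Lemma \ref{stable}
$$R_v(v+z)\le2+\tfrac32|Z(v_+)|+\tfrac32|Z(v_-)|+2|Z(v)|.$$
By convexity of the exponential, $P\exp(R_v(v+z)/5)\le4e^{2/5}<6$.

Let $\mathcal W_v$ be a $1/2$-net of the unit ball of $N_v$ with at most $5^p$ points. Its convex hull contains the ball of radius $1/2$. The function $z\mapsto P_nR_v(v+z)$ is convex and vanishes at $0$. Therefore
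$$P_nR_v(u)\le2\delta\max_{z\in\mathcal W_v}P_nR_v(v+z)\qquad\text{if }N_v(u-v)\le\delta.$$
The exponential moment gives
$$\E\max_{v\in\mathcal N_\delta,\,z\in\mathcal W_v}P_nR_v(v+z)\le\frac5n\log\big(6^n5^p\,\#\mathcal N_\delta\big)\le C.$$
Markov's inequality for $P_n$ now shows that $\mathcal E\le C\delta/\gamma=C\gamma$. By \eqref{almost}, $\E\Delta_n\le C\sqrt\gamma$.
\end{proof}

\subsection{Error of the median under contamination}

We allow two kinds of outliers. Under \emph{replacement}, at most $\varepsilon n$ members of a sample from $P$ are changed arbitrarily, after the sample has been seen. In \emph{Huber's model}, the sample is drawn from $(1-\varepsilon)P+\varepsilon Q$, with $Q$ arbitrary.

\begin{theorem}\label{upper}
Let $P\in\mathcal P(K,\sigma)$ and $\tau>0$. Let $r_n$ be as in Theorem \ref{dkw}, without its second term if the tails are light. Suppose that $r_n+\varepsilon\le c$. Under either kind of contamination, with probability at least $1-2e^{-\tau}$, every Tukey median $\hat K$ of the observed sample satisfies
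$$\dH(\hat K,K)\le C\sigma(r_n+\varepsilon).$$
\end{theorem}

\begin{proof}
Definition \ref{model} gives $D_{CT}(K;P)=1/2$ and, for every $L$,
\begin{equation}\label{decay}
D_{CT}(L;P)\le\tfrac12-\tfrac18\min\{1,\dH(L,K)\}.
\end{equation}
Under replacement, the depth of the observed sample differs from $D_{CT}(\cdot\,;P)$ by at most $\Delta=\Delta_n+\varepsilon$, uniformly. Since $\hat K$ is at least as deep as $K$ for that sample, $D_{CT}(\hat K;P)\ge1/2-2\Delta$. By \eqref{decay}, $\dH(\hat K,K)\le16\Delta$ whenever $\Delta<1/16$. Lemma \ref{simons} allows us to bound $\Delta_n$ by Theorem \ref{dkw}.

A sample from Huber's model arises from a sample from $P$ by replacing a binomial number of its members. By Hoeffding's inequality, the fraction replaced is at most $\varepsilon+\sqrt{\tau/(2n)}$ with probability at least $1-e^{-\tau}$.
\end{proof}

\subsection{A lower bound at every center}\label{seclower}

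In the next result, the estimator may depend on $K$, $\sigma$ and $\varepsilon$.

\begin{theorem}\label{lower}
Let $K\in\Kc$, $\sigma>0$, $n\ge1$ and $0\le\varepsilon\le1/2$. For every estimator $\tilde K$ there are a set $K'$ with $\dH(K',K)\le\sigma$, a distribution $P\in\mathcal P(K',\sigma)$ with light tails, and a distribution $Q$ for which the following holds. For a sample of size $n$ from $(1-\varepsilon)P+\varepsilon Q$, with probability at least $1/15$,
$$\dH(\tilde K,K')\ge c\,\sigma\min\big\{1,\sqrt{V_*(K,\sigma)/n}+\varepsilon\big\}.$$
\end{theorem}

The proof uses two lemmas. The first turns a large mean cap volume into many points near $K$, each of which protrudes beyond $K$ and beyond all the others.

\begin{lemma}\label{bumps}
Let $\sigma=1$ and $V_*\ge20p$. There are $m\ge e^{V_*/4}$ points $y_j\in K+3B$ and unit vectors $v_j$ such that
$$\ip{y_j}{v_j}\ge s_K(v_j)+1,\qquad \ip{y_i}{v_j}\le s_K(v_j)\quad(i\ne j).$$
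\end{lemma}

\begin{proof}
Let $z(u)$ be the centroid of $\Ca_2(u)$, and consider
$$\Pi=\{(x,u):1\le\|u\|\le2,\ x\in\tfrac12(z(u)+\Ca_2(u))\}\subseteq\R^{2p}.$$
On this shell, $|\Ca_2(u)|\ge2^{-p}|\Ca_2(\hat u)|$ by \eqref{dil}. Hence $|\Pi|\ge2^{-p-1}|B|^2\nu$. Also,
$$2^{-p}\le|\Ca_2(u)|/|B|\le(1+\diam K)^p.$$
This range is covered by at most $3\ell$ intervals whose endpoints have ratio $e^p$. So there is $\beta>0$ such that
$$\Pi'=\{(x,u)\in\Pi:\beta\le|\Ca_2(u)|\le e^p\beta\}$$
has volume at least $2^{-p}|B|^2\nu/(6\ell)$.

We next bound the sections of $\Pi'$ with $x$ fixed. Suppose that $(x,u)$ and $(x,v)$ belong to $\Pi'$. For $y\in\Ca_2(u)$,
$$\ip{y-x}{v-u}\le g_v(x)+g_u(y)\le4.$$
By the definition of $\Pi$, the set $\Ca_2(u)-x$ contains $\frac12(\Ca_2(u)-z(u))$. Therefore
$$v-u\in8\,(\Ca_2(u)-z(u))^\circ.$$
By (F1), every such section has volume at most $8^p|B|^2/\beta$.

Draw $(x,u)$ and $(x',u')$ independently and uniformly from $\Pi'$. Since $|\Ca_6(u)|\le(3e)^p\beta$, the probability that $x'\in\Ca_6(u)$ is at most
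$$\frac{(3e)^p\beta\cdot8^p|B|^2/\beta}{|\Pi'|}\le q:=\frac{6\ell(48e)^p}\nu\le e^{8p-V_*}.$$
Let $m=\lfloor q^{-1/2}\rfloor$. Then $\log m\ge V_*/2-5p\ge V_*/4$ and $m(m-1)q<1$. By the union bound, there are pairs $(x_j,u_j)\in\Pi'$, $j=1,\dots,m$, with $x_i\notin\Ca_6(u_j)$ whenever $i\ne j$.

Put $v_j=\hat u_j$. Since $1\le\|u_j\|\le2$, we have $\ip{x_j}{v_j}\ge s_K(v_j)-1$, and $\ip{x_i}{v_j}\le s_K(v_j)-2$ for $i\ne j$. Take $y_j=x_j+2v_j$.
\end{proof}

The bumps $\mathrm{conv}(K\cup\{y_j\})$ may overlap, which is an obstacle to exact symmetry. The second lemma removes it. Put $a_0=s_K$, $a_j=\ip{y_j}\cdot$ and
$$\phi_j=\Big(a_j-\max_{0\le i\le m,\ i\ne j}a_i\Big)_+,\qquad j=1,\dots,m.$$
At each direction at most one $\phi_j$ is nonzero. Moreover, $0\le\phi_j\le3$ on $\Sp$ and $\phi_j(v_j)\ge1$.

\begin{lemma}\label{cube}
For every $\xi\in[0,1/2]^m$, the function
$$\max_{0\le j\le m}a_j-\sum_{j=1}^m\xi_j\phi_j$$
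is the support function of a set $F_\xi\in\Kc$ with $K\subseteq F_\xi\subseteq K+3B$.
\end{lemma}

\begin{proof}
Put $\xi_0=0$. We show that the function equals
\begin{equation}\label{toptwo}
\max_{k\ne l}\{(1-\xi_k)a_k+\xi_ka_l\},
\end{equation}
which is a support function. Fix a direction, and let $a_j\ge a_i$ be the two largest of the values $a_0,\dots,a_m$ there. The function in the statement equals $(1-\xi_j)a_j+\xi_ja_i$. This is the largest term of \eqref{toptwo} with $k=j$. For $k\ne j$,
$$(1-\xi_k)a_k+\xi_ka_l\le(1-\xi_k)a_i+\xi_ka_j\le\tfrac12(a_i+a_j)\le(1-\xi_j)a_j+\xi_ja_i.$$
This proves the identity. The terms with $k=0$ give $K\subseteq F_\xi$, and $F_\xi\subseteq K+3B$ because all $y_j\in K+3B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It is enough to obtain the bounds $c\varepsilon$ and $c\min\{1,\sqrt{V_*/n}\}$ separately. For the second we take $Q=P$. Let $X$ be a standard Gaussian vector.

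\medskip
\emph{Step 1. Contamination.} Let $P_0$ and $P_1$ be the distributions of $K+X$ and $K+X+\mu$, where $\|\mu\|=\varepsilon>0$. Their total variation distance is at most $\varepsilon$. Hence $(1-\varepsilon)\max\{P_0,P_1\}$ has mass at most $1$, and it is dominated by a probability measure. This measure has the form $(1-\varepsilon)P_i+\varepsilon Q_i$ for both $i=0$ and $i=1$. The two centers are at distance $\varepsilon$. For one of them, the error is at least $\varepsilon/2$ with probability at least $1/2$.

\medskip
\emph{Step 2. The case $V_*<20p$.} Let $r=\min\{1,\sqrt{p/n}\}$ and $\Gamma=K+\mu+X$, with $\mu$ uniform on $\{\pm r/\sqrt p\}^p$. Let $\tilde\mu$ minimize $\dH(\tilde K,K+\tilde\mu)$ over this finite set. Any rule misses the sign of a given coordinate with probability at least $\Pr(N(0,1)>1)>0.15$. The fraction $F$ of wrong signs therefore satisfies $\Pr(F\ge0.075)\ge0.075$. On this event,
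$$\dH(\tilde K,K+\mu)\ge\tfrac12\|\tilde\mu-\mu\|=r\sqrt F\ge r/4.$$
Some value of $\mu$ gives the claim.

\medskip
\emph{Step 3. The case $V_*\ge20p$.} Use Lemmas \ref{bumps} and \ref{cube}, and put
$$\rho=\tfrac1{40}\min\{1,\sqrt{\log m/n}\}.$$
Let $\zeta_1,\dots,\zeta_m$ be independent of each other and of $X$, with density $f(t)=8\cos^2(4\pi t)$ on $[-1/8,1/8]$. For $\theta\in\{\frac14,\frac14+\rho\}^m$, define
$$\Gamma_\theta=\tfrac23K+\tfrac13F_{\theta+\zeta}+X,\qquad K_\theta=\tfrac23K+\tfrac13F_\theta.$$
Then $\dH(K_\theta,K)\le1$. Evaluation at the $v_j$ shows that $\dH(K_\theta,K_{\theta'})\ge\rho/3$ for $\theta\ne\theta'$. For a unit vector $u$,
$$s_{\Gamma_\theta}(u)-s_{K_\theta}(u)=\ip Xu-\tfrac13\sum_j\zeta_j\phi_j(u).$$
This is a standard normal variable plus an independent symmetric variable of modulus at most $1/8$. Thus the distribution of $\Gamma_\theta$ belongs to $\mathcal P(K_\theta,1)$ and has light tails.

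Give $\theta$ the uniform prior. An estimator with error smaller than $\rho/6$ determines $\theta$. We may reveal to it the $n$ copies of $(\theta+\zeta,X)$, since the sample is a function of them. The problem then splits into $m$ independent tests between two translates of $f$.

As $\int((\sqrt f)')^2=16\pi^2$, the Hellinger affinity $\alpha$ of these translates is at least $1-8\pi^2\rho^2$. Consequently,
$$\alpha^{2n}\ge\exp(-32\pi^2n\rho^2)\ge m^{-1/2}.$$
By Le Cam's inequality, the best test errs with probability at least $\alpha^{2n}/4$. So $\theta$ is recovered with probability at most
$$(1-\tfrac14m^{-1/2})^m\le e^{-\sqrt m/4}<\tfrac12,$$
because $m\ge e^5$. For some $\theta$, the error is therefore at least $\rho/6$ with probability at least $1/2$. It remains to recall that $\log m\ge V_*/4$.
\end{proof}

\subsection{Optimality}

Consider Huber's model with $Q$ arbitrary, $P\in\mathcal P(K',\sigma)$ and $\dH(K',K)\le\sigma$. Let $\mathcal R_n(K,\sigma,\varepsilon)$ be the infimum of the $r$ for which some estimator satisfies
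$$\Pr(\dH(\tilde K,K')>r)\le1/20$$
for all such $K'$, $P$ and $Q$.

\begin{corollary}\label{opt}
Let $n\ge CV$, $n\ge p\log^2p$ and $\varepsilon\le c$. Then
$$c\,\sigma\big(\sqrt{V_*/n}+\varepsilon\big)\le\mathcal R_n(K,\sigma,\varepsilon)\le C\sigma\big(\sqrt{V/n}+\varepsilon\big),$$
and the Tukey median attains the upper bound. The two sides have the same order if $\diam K\le\sigma\exp(e^p)$, if $K$ is a ball and $p\ge2$, or if $K$ is a cube and $p\ge3$. If $P$ is restricted to have light tails, the same holds without the condition $n\ge p\log^2p$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{lower}, Theorem \ref{upper} with $\tau=5V$, and Proposition \ref{examples}.
\end{proof}

The same obstruction applies to the estimation of the depth itself.

\begin{corollary}\label{depthlower}
Let $\tilde D$ be any estimator of the depth function based on $n$ uncontaminated observations. For every $K$ and $\sigma$, there are $K'$ with $\dH(K',K)\le\sigma$ and $P\in\mathcal P(K',\sigma)$ such that, with probability at least $1/15$,
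$$\sup_L|\tilde D(L)-D_{CT}(L;P)|\ge c\min\{1,\sqrt{V_*(K,\sigma)/n}\}.$$
\end{corollary}

\begin{proof}
Steps 2 and 3 in the proof of Theorem \ref{lower} each use a finite family of centers. Let $\tilde K$ maximize $\tilde D$ over that family. If the supremum in the statement is $\Delta$, then $D_{CT}(\tilde K;P)\ge1/2-2\Delta$. By \eqref{decay}, $\min\{1,\dH(\tilde K,K')\}\le16\Delta$. Apply the lower bound obtained in those steps.
\end{proof}

\section{Discussion}\label{disc}

Under the conditions of Corollary \ref{opt}, the Tukey median of convex sets retains the dimension-free contamination error $\sigma\varepsilon$ of the median of points. Its sampling error adapts to the shape of the unknown center. With $d=\diam K$, the local minimax error has the following orders:
\begin{itemize}
\item $\sigma(\sqrt{p/n}+\varepsilon)$ near a point;
\item $\sigma(\sqrt{p\log\log(16+d/\sigma)/n}+\varepsilon)$ near a cube, for $p\ge3$;
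\item $\sigma(\sqrt{p\log(2+d/\sigma)/n}+\varepsilon)$ near a ball, for $p\ge2$.
\end{itemize}
By Proposition \ref{examples}(a), balls are the hardest centers of a given diameter, up to constants.

These results also bear on the consistency proof in \cite{GNT}. It applies the Dvoretzky--Kiefer--Wolfowitz inequality in each direction and then asserts the same kind of distribution-free bound for the supremum over directions. Corollary \ref{depthlower}, applied to large balls, shows that no such bound holds when $p\ge2$. Theorem \ref{dkw} provides a replacement when the densities are bounded.

The assumptions can be varied. The depth is affine invariant \cite{GNT}, so $\sigma B$ may be replaced by any centered ellipsoid, with the Hausdorff distance taken in the corresponding norm. Symmetry enters Theorem \ref{upper} only through Lemma \ref{simons} and through the fact that $s_K(u)$ is the median of $s_\Gamma(u)$. If $\Gamma$ is integrably bounded and satisfies this median condition and the two density bounds, the bound without light tails remains valid, with $V$ computed for the Aumann mean.

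Three questions remain open. Our two bounds differ by the term $\log\ell$, which can matter only when $\diam K/\sigma$ is doubly exponential in $p$, and we have not determined the exact rate for all such bodies. We do not know whether the term $p\log p/n$ is needed under heavy tails. Finally, we have not addressed the computation of the median.

\end{document}
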